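# The Exact Minimax Risk of Estimating Threshold Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold calibration requires every predicted class probability above a level $a$ to be reliable. Lopotenco and Dobriban showed that its squared error can be estimated consistently from $n$ observations and $M=o(n)$ bins, for a fixed number of classes and under an approximation assumption. We determine the minimax risk of the binned problem, including its leading constant, for every growth rate of $M$. The number of classes and the threshold may vary arbitrarily with $n$. The answer is explicit: it is governed by the inverse of $s\mapsto s\tan(\pi/4+s)$, and a one-pass estimator attains it. In particular, uniform consistency is possible exactly when $M=o(n\log n)$. For Hölder residuals, a fixed threshold and $K$ classes, the unbinned error can be estimated uniformly consistently exactly when $K^{\lfloor1/a\rfloor}=o(n\log n)$.

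## 1 Motivation

Users of a classifier often look only at the classes that receive probability at least $a$. Lopotenco and Dobriban [1] introduced *threshold calibration* to assess these probabilities jointly. Their Proposition 1 shows that a binned U-statistic is mean-square consistent for the squared calibration error. It assumes that the binned error converges to the true one, and that the bin width $1/m$ satisfies $m=o(n^{1/J_a})$, where $J_a=\min\{K,\lfloor1/a\rfloor\}$. The latter condition ensures that there are $M=o(n)$ bins.

Each bin records which classes were selected, so $M$ can easily exceed $n$. How many bins can a sample support, and what is the smallest achievable error? We answer both questions. For example, when $a>1/2$ and $M=o(n\log n)$, the minimax mean squared error for the binned target is

$$
(1+o(1))\left\{\frac{27}{64\,n}+\Big(\frac{\pi M}{32\,n\log M}\Big)^2\right\}.
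$$

### 1.1 Why existing guarantees leave these questions open

**Standard binned estimators stop at $M=o(n)$.** Debiased estimators were analyzed by Kumar et al. [2] for balanced bins, by Lee et al. [3] for testing, and by Sun et al. [4] for confidence intervals. With unrestricted bin probabilities, the statistic of [1] has worst-case bias at least of order $\min\{1,M/n\}$ (Supplement, Section 2). Chatterjee and Barber [5] exhibit the same barrier for the plug-in estimator. Sharp constants are available for a binned calibration *testing* problem [6], but we know of none for estimation.

**Pointwise consistency gives no sample size.** Assumption-free consistency at a fixed distribution is known for binary calibration [5] and for the closely related residual variance [7]. Such results do not describe what happens when the number of classes grows.

**A logarithmic gain is known for other functionals.** Unbiased estimation of a polynomial approximation, paired with moment-matching priors, gives error rates of order $M/(n\log n)$ for entropy [8, 9]. The closest analogue of our problem is the average treatment effect with an $M$-valued covariate. There, Zeng et al. [10] proved a lower bound of order $n^{-1}+M^2/(n\log n)^2$ on the mean squared error, and Tan and Syrgkanis [11] report an upper bound of the same order. These results hold up to constant factors.

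We follow the approximation-and-duality strategy of those works. Cai and Low [12] used it to obtain a sharp constant in a Gaussian model, and Polyanskiy and Wu [13] combined duality with complex analysis for Poisson models. Our extremal functions are of the classical Bernstein–Akhiezer type [14], and the dual measure comes from an interpolation formula in the style of Riesz and Boas. Our contribution is to reduce multiclass calibration to one scalar extremal problem with no loss in the constant, and to solve that problem explicitly.

## 2 Threshold calibration and partitions

We use the setting of [1]. The label $Y$ is one-hot in $\mathbb R^K$, with $K\ge2$. The prediction $Z$ lies in a known Borel set $\mathcal Z\subseteq\Delta_{K-1}$. By default $\mathcal Z$ is the whole simplex; a finite $\mathcal Z$ describes a classifier with quantized outputs. We observe $n$ independent copies of $(Z,Y)\sim P$. All vector norms are Euclidean.

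**Selected coordinates.** For $a\in(0,1)$, let $T_a(z)=\{k:z_k\ge a\}$, and let $z^a$ be $z$ with all other coordinates set to zero. Let $U$ be $Y-Z$ with the coordinates outside $T_a(Z)$ set to zero, so that $\|U\|^2\le2$. Threshold calibration means that $\mathbb E[U\mid Z^a]=0$.

**Definition 1 (Admissible partition).** An admissible partition $\Pi$ of $\mathcal Z$ consists of $B_0=\{z\in\mathcal Z:T_a(z)=\emptyset\}$ and nonempty Borel sets $B_1,\dots,B_M$. Membership in a bin depends only on $z^a$, and $T_a$ takes a single value $Q_i$ on $B_i$. The mesh of $\Pi$ is
$$\delta=\max_i\sup_{z,z'\in B_i}\|z^a-(z')^a\|.$$

Bins of width $1/m$ in the selected coordinates have $\delta\le\sqrt{J_a}/m$.

## 3 Measuring and optimally estimating threshold miscalibration

### 3.1 Calibration error and the risk formula

Write $p_i=P(Z\in B_i)$ and $\mu_i=\mathbb E[U\mid Z\in B_i]$, with $\mu_i=0$ if $p_i=0$. The squared threshold calibration error and its binned version are

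$$
\theta(P)=\mathbb E\|\mathbb E[U\mid Z^a]\|^2,\qquad \theta_\Pi(P)=\sum_{i=1}^Mp_i\|\mu_i\|^2 .
$$

They agree when each bin carries a single prediction. Assumption 3.1 of [1] is that $\theta_\Pi(P)\to\theta(P)$.

The risk has two parts. The first is a variance. Let $\psi_P=2\mu_i^\top U-\|\mu_i\|^2$ on $\{Z\in B_i\}$, and set
$$V=\sup_P\operatorname{Var}_P(\psi_P).$$
We always have $3/64\le V\le36$.

The second part comes from rarely visited bins. Let $\varphi:[0,\infty)\to[0,\pi/4)$ be the inverse of $s\mapsto s\tan(\pi/4+s)$. It is increasing and strictly concave, with $\varphi(0)=0$ and $\varphi'(0)=1$. Put

$$
L=\log\min\{M,n\},\qquad
r_i=\begin{cases}1/8,&|Q_i|=1,\\ \tfrac12(1-1/|Q_i|),&|Q_i|\ge2,\end{cases}
$$

and define

$$
A=\frac1{nL}\max\Big\{\sum_{i=1}^Mr_i\varphi(\kappa_i):\ \kappa_i\ge0,\ \sum_{i=1}^M\kappa_i\le nL\Big\},
\qquad R_n^2=\frac Vn+A^2. \tag{1}
$$

From now on, $(\kappa_i)$ denotes the unique maximizer. It does not depend on the data. Equal allocation and Jensen's inequality give

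$$
\Big(\frac1M\sum_ir_i\Big)\frac{\varphi(x)}x\le A\le\Big(\max_ir_i\Big)\frac{\varphi(x)}x,\qquad x=\frac{nL}M. \tag{2}
$$

In particular, $A\asymp\min\{1,M/(nL)\}$ with universal constants.

### 3.2 An optimal partition-based estimator

For $\kappa\ge0$, define

$$
H_\kappa(x)=\varphi'(\kappa)\big[(t^2-\kappa^2)\cos2t+2\kappa t\sin2t\big],\qquad t^2=x+\varphi(\kappa)^2 .
$$

This expression is even in $t$, hence entire in $x$. With $\tau=(\max\{1,\sqrt L-2\})^2$, set

$$
h_i(\lambda)=\frac{H_{\kappa_i}(\tau\lambda)}{\tau}\cdot\frac{\sin^2\sqrt\lambda}{\lambda},
\qquad b_i(N)=\sum_{k=0}^N\binom Nk h_i^{(k)}(0).
$$

Let $N_i$ be the number of observations in $B_i$. Let $\hat v_i$ be the trace of the unbiased sample covariance of their residuals $U_j$, with $\hat v_i=0$ if $N_i\le1$. Our estimator is

$$
\hat\theta=\frac1n\sum_{j=1}^n\|U_j\|^2-\frac1n\sum_{i=1}^MN_i\hat v_i+\frac1n\sum_{i=1}^Mb_i(N_i)(\hat v_i-r_i). \tag{3}
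$$

On bins with at least two points, the first two terms give the U-statistic of [4]. The last term is the correction. Empty bins contribute nothing, so for a grid partition with tabulated weights the cost is $O(nK)$.

> **Algorithm 1: Computing $\hat\theta$ in one pass**
>
> 1. In each occupied bin $i\ge1$, accumulate $N_i$, $S_i=\sum U_j$ and $q_i=\sum\|U_j\|^2$.
> 2. Set $\hat v_i=(q_i-\|S_i\|^2/N_i)/(N_i-1)$ if $N_i\ge2$, and $\hat v_i=0$ otherwise.
> 3. Return $n^{-1}\sum_i\{q_i-N_i\hat v_i+b_i(N_i)(\hat v_i-r_i)\}$.

### 3.3 An exact risk guarantee

**Theorem 1 (Exact minimax risk).** *Let $K$, $a$, $\mathcal Z$ and the admissible partition $\Pi$ depend arbitrarily on $n$, subject to $M\to\infty$ and $\delta\to0$.*

*(i) The estimator (3) satisfies*
$$\sup_P\mathbb E_P\{\hat\theta-\theta_\Pi(P)\}^2\le(1+o(1))R_n^2 .$$

*(ii) Let $\mathcal P_0$ be the class of distributions with at most one prediction in each bin, on which $\theta=\theta_\Pi$. Then*
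$$\inf_{\tilde\theta}\sup_{P\in\mathcal P_0}\mathbb E_P\{\tilde\theta-\theta(P)\}^2\ge(1-o(1))R_n^2,$$
*where the infimum is over all estimators.*

Thus $R_n^2$ is the asymptotic minimax risk for $\theta_\Pi$. It is also the asymptotic minimax risk for $\theta$ over every class that contains $\mathcal P_0$ and on which $\sup|\theta-\theta_\Pi|=o(R_n)$.

**Corollary 1 (Sharp consistency).** *In the setting of Theorem 1, a uniformly mean-square consistent estimator of $\theta_\Pi$ exists if and only if $M=o(n\log n)$. Under this condition, if $K$, $a$ and $P$ are fixed, then $\mathbb E\{\hat\theta-\theta(P)\}^2\to0$ with no assumption on $P$.*

For grid partitions, this removes Assumption 3.1 of [1] and extends the range of $m$ to $o((n\log n)^{1/J_a})$. The definition in [1] also permits bins that depend on unselected coordinates. The proof of Theorem 1(i) covers those too, so $\hat\theta$ remains consistent there under Assumption 3.1 and $M=o(n\log n)$.

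The next consequence does not refer to a partition.

**Corollary 2 (Many classes).** *Fix $a\in(0,1)$, $\Lambda>0$ and $\gamma\in(0,1]$, and let $K=K_n\to\infty$. Consider all $P$ for which $\mathbb E[U\mid Z^a]=g(Z^a)$ for some $g$ satisfying*
$$\|g(z^a)-g((z')^a)\|\le\Lambda\|z^a-(z')^a\|^\gamma\quad\text{whenever }T_a(z)=T_a(z').$$
*A uniformly mean-square consistent estimator of $\theta$ over this class exists if and only if $K^{\lfloor1/a\rfloor}=o(n\log n)$.*

## 4 Proof sketch of Theorem 1

Complete proofs are in the supplement.

**A tangent line controls the bias.** The residual variance $v_i$ in bin $i$ lies in $[0,2r_i+O(\delta)]$. Up to a negligible remainder, the bias of (3) is $n^{-1}\sum_ih_i(np_i)(v_i-r_i)$. The function $|H_\kappa|$ lies below the tangent to $\varphi$ at $\kappa$. The optimality condition in (1) then bounds the bias by $(1+o(1))A$.

**Complex growth controls the variance.** Cauchy's formula bounds the weights $b_i(N)$ by slightly less than $e^{L/2}$, uniformly in $N$. This makes the fluctuation of the correction negligible.

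**Contact points give the least favorable prior.** Call a bin *pure* if it has one randomly chosen label, and *mixed* if its labels are drawn afresh each time. One observation cannot distinguish the two types. We place the rescaled bin masses at the points where $|H_\kappa|$ touches the tangent, and alternate the type from one point to the next. Swapping the types changes $\theta$ by about $2A$. A contour integral shows that the swap cannot be detected. Three further bins supply the term $V/n$.

## 5 Examples: the risk in closed form

Fix $a$ with $1/a$ not an integer. Let $J=\lfloor1/a\rfloor<K$, and use the grid partition with $m\to\infty$. All but a vanishing fraction of bins select $J$ classes (Supplement, Section 2). By (2),
$$A\sim r\,\frac{\varphi(x)}{x},\qquad x=\frac{nL}M,$$
where $r=1/8$ if $J=1$ and $r=(1-1/J)/2$ otherwise.

**The consistent regime.** If $M=o(n\log n)$, then
$$R_n^2\sim\frac Vn+\Big(\frac{\pi rM}{4n\log M}\Big)^2 .$$
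For $a>1/2$ we have $V\to27/64$, which gives the formula in Section 1. The simulation setting of [1], with $K=4$ and $a=0.3$, has $\pi r/4=\pi/12$.

**The critical regime.** If $n\log M/M\to x\in(0,\infty)$, the minimax root mean squared error tends to $r\tan(\pi/4-\varphi(x))$. This limit is strictly decreasing in $x$, and minimax risk is monotone in $n$. Hence the smallest sample size giving root mean squared error at most a fixed $\varepsilon\in(0,r)$ for $\theta_\Pi$ is

$$
(1+o(1))\,\frac r\varepsilon\Big(\frac\pi4-\arctan\frac\varepsilon r\Big)\frac M{\log M}.
$$

## 6 Discussion

Theorem 1 settles, to first order, how well threshold calibration error can be estimated at a given resolution. The cost of sparse bins depends only on how many bins there are and how many classes each one selects.

The result is asymptotic. The ratio $L/\tau$ tends to one slowly, so other tunings may work better at moderate sample sizes, and we have not evaluated the estimator empirically. Corollary 2 locates the consistency boundary over Hölder classes but does not give the exact risk there.

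---

# Supplementary Materials

## 1 Proof of Theorem 1

Since $L\to\infty$, we assume $L\ge9$. We write $\mathrm i$ for the imaginary unit and $\mathrm{poi}_k(\lambda)=e^{-\lambda}\lambda^k/k!$. In the upper bound, constants are universal. In the lower bound, they may depend on an auxiliary number $\eta$.

We first check the bounds on $V$. Since $|\psi_P|\le6$, we have $V\le36$. For the lower bound, fix a prediction in $B_1$ and two labels whose residuals $u,u'$ satisfy $\|u-u'\|\ge1$. Giving them probabilities $q$ and $1-q$ yields
$$\operatorname{Var}\psi_P=4q(1-q)\{\mu_1^\top(u-u')\}^2.$$
The inner products at $q=1/4$ and $q=3/4$ differ by at least $1/2$. One of them therefore has modulus at least $1/4$, and $V\ge3/64$.

### 1.1 The extremal functions

Let $\ell_\kappa(x)=\varphi(\kappa)+\varphi'(\kappa)(x-\kappa)$ be the tangent to $\varphi$ at $\kappa$.

**Lemma 1.** *For every $\kappa\ge0$, we have $H_\kappa(0)=0$, $H_\kappa'(0)=1$, and $|H_\kappa|\le\ell_\kappa$ on $[0,\infty)$. For complex $x$,*
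$$|H_\kappa(x)|\le2(1+|x|)e^{2|\operatorname{Im}\sqrt x|}.$$

*Proof.* The claims are clear for $H_0(x)=x\cos(2\sqrt x)$. Let $\kappa>0$, $s=\varphi(\kappa)$ and $\beta=\varphi'(\kappa)\le1$. Differentiating $\kappa=s\tan(\pi/4+s)$ gives $\beta=s/(\kappa^2+s^2+\kappa)$. With $x=t^2-s^2$, it follows that $\ell_\kappa(x)=\beta(\kappa^2+t^2)$.

Define
$$F(t)=(\kappa+\mathrm it)^2e^{2\mathrm it},\qquad \Theta(t)=2t+2\arctan(t/\kappa).$$
Then $H_\kappa(x)=-\beta\{F(t)+F(-t)\}/2$. For real $t$ we have $F(t)=(\kappa^2+t^2)e^{\mathrm i\Theta(t)}$, so

$$H_\kappa(x)=-\ell_\kappa(x)\cos\Theta(t). \tag{S1}$$

This proves the bound on $[0,\infty)$. Since $s/\kappa=\tan(\pi/4-s)$, we have $\Theta(s)=\pi/2$. Hence $H_\kappa(0)=0$ and
$$H_\kappa'(0)=\frac{\beta(\kappa^2+s^2)\Theta'(s)}{2s}=1.$$

For complex $x$,
$$|H_\kappa(x)|\le2\beta(\kappa^2+s^2+|x|)e^{2|\operatorname{Im}t|},$$
and $\beta(\kappa^2+s^2)\le s<1$. The identity $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$, applied to $w=x+s^2$ and $w=x$, gives $|\operatorname{Im}t|\le|\operatorname{Im}\sqrt x|$. ∎

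**Lemma 2.** *The weights satisfy $b_i(0)=0$, $b_i(1)=1$ and $\sum_Nb_i(N)\,\mathrm{poi}_N(\lambda)=h_i(\lambda)$. Moreover,*
$$\sup_{i,N}|b_i(N)|\le b_*:=C\sqrt L\,e^{L/2-\sqrt L}.$$

*Proof.* By Leibniz's rule, $b_i(N)$ is the $N$th derivative of $e^\lambda h_i(\lambda)$ at zero. Together with Lemma 1, this proves the identities.

Put $\rho=\sqrt\tau+1=\sqrt L-1$. Lemma 1 and the bound $|\sin w/w|\le\min\{1,1/|w|\}e^{|\operatorname{Im}w|}$ give
$$|h_i(\lambda)|\le4e^{2\rho|\operatorname{Im}\sqrt\lambda|}.$$
For $N\ge1$, apply Cauchy's formula on the circle $\lambda=Ne^{\mathrm i\alpha}$, $|\alpha|\le\pi$. On this circle,
$$y:=|\operatorname{Im}\sqrt\lambda|=\sqrt N|\sin(\alpha/2)|\ge\sqrt N|\alpha|/\pi,\qquad \operatorname{Re}\lambda=N-2y^2 .$$
Using $N!\le e\sqrt N(N/e)^N$, we obtain

$$
|b_i(N)|\le C\sqrt N e^{\rho^2/2}\int_{-\pi}^{\pi}e^{-2(y-\rho/2)^2}d\alpha
\le Ce^{\rho^2/2}\int_0^\infty e^{-2(u-\rho/2)_+^2}du
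\le C(1+\rho)e^{\rho^2/2}.
$$

Substituting $\rho=\sqrt L-1$ finishes the proof. ∎

### 1.2 The upper bound

**Decomposition.** Let $v_i=\mathbb E[\|U-\mu_i\|^2\mid Z\in B_i]$, with $v_i=0$ if $p_i=0$. Let $W_i$ be the contribution of bin $i$ to $n\hat\theta$, minus the sum of $\psi_P$ over the observations in that bin.

If $N_i=0$, then $W_i=0$. If $N_i=1$, then $W_i=\|U\|^2-r_i-\psi_P$, evaluated at the single observation. If $N_i\ge2$, expanding around $\mu_i$ gives

$$
W_i=\frac1{N_i-1}\sum_{j\ne j'}(U_j-\mu_i)^\top(U_{j'}-\mu_i)+b_i(N_i)(\hat v_i-r_i),
$$

where the sum runs over the bin.

Condition on all bin memberships. The $W_i$ are then independent. The first term in the display has mean zero and second moment at most $2N_iv_i^2/(N_i-1)\le16$. Also, $\hat v_i\in[0,4]$ is unbiased for $v_i$ when $N_i\ge2$. In all three cases, $W_i$ therefore has conditional mean $b_i(N_i)(v_i-r_i)$ and conditional variance at most $Cb_*^2\mathbf 1\{N_i\ge1\}$. At most $e^L$ bins are occupied, so

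$$\mathbb E\Big[\sum_i\{W_i-b_i(N_i)(v_i-r_i)\}\Big]^2\le Cb_*^2e^L. \tag{S2}$$

**Fluctuation of the counts.** Put
$$d=\frac1n\sum_ih_i(np_i)(v_i-r_i),\qquad X=\sum_ib_i(N_i)(v_i-r_i)-nd .$$
Suppose first that $N_0,\dots,N_M$ are independent Poisson variables with means $np_i$. By Lemma 2, $X$ is then a sum of independent centered variables bounded by $4b_*$. Their total variance is at most
$$4b_*^2\sum_{i\ge1}\min\{1,np_i\}\le4b_*^2e^L.$$
Bernstein's inequality gives $\mathbb P(|X|>yb_*e^{L/2})\le2e^{-cy}$ for $y\ge1$.

The actual counts have this Poisson law conditioned on $\sum_{i\ge0}N_i=n$, an event of probability at least $1/(e\sqrt n)$. The actual tail probability is thus at most $2e\sqrt n\,e^{-cy}$, and integration gives $\mathbb EX^2\le Cb_*^2e^L\log^2n$. Combining this with (S2),

$$
\hat\theta-\theta_\Pi=\frac1n\sum_{j=1}^n\{\psi_P(Z_j,Y_j)-\theta_\Pi\}+d+\mathrm{Rem},
\qquad
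\|\mathrm{Rem}\|_{L^2}\le\frac{C\sqrt L\,e^{L-\sqrt L}\log n}{n}. \tag{S3}
$$

If $e^L\le n^{1/4}$, this bound is $o(n^{-1/2})$. Otherwise $\log n\le4L$. Since $A\ge ce^L/(nL)$ by (2), the bound is then at most $CL^{5/2}e^{-\sqrt L}A=o(A)$. In both cases it is $o(R_n)$, uniformly in $P$.

**The bias.** The possible values of $[Y]_{Q_i}$ lie in a ball of squared radius $2r_i$. Its center is $1/2$ if $|Q_i|=1$, and the uniform probability vector on $Q_i$ otherwise. Hence $0\le v_i\le(\sqrt{2r_i}+\delta)^2$, and so $|v_i-r_i|\le(1+C\delta)r_i$.

By Lemma 1 and $\tau\le L$, we have $|h_i(\lambda)|\le\ell_{\kappa_i}(L\lambda)/\tau$ for $\lambda\ge0$. Therefore

$$
|d|\le\frac{1+C\delta}{n\tau}\sum_ir_i\big\{\varphi(\kappa_i)+\varphi'(\kappa_i)(nLp_i-\kappa_i)\big\}\le(1+C\delta)\frac L\tau A .
$$

For the last step, note that $(nLp_i)_{i\ge1}$ is feasible in (1). First-order optimality thus gives $\sum_ir_i\varphi'(\kappa_i)(nLp_i-\kappa_i)\le0$.

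Since $\mathbb E\psi_P=\theta_\Pi$, the sum of the first two terms in (S3) has second moment at most $V/n+d^2$. As $L/\tau\to1$, Minkowski's inequality proves part (i).

### 1.3 The dual measure

Fix $\eta\in(0,1/2)$.

**Lemma 3.** *For each $\kappa\in[\eta,1/\eta]$, there is a signed measure $\nu_\kappa$ on $(0,\infty)$ such that $|\nu_\kappa|$ is a probability measure and*

$$\int x\,d|\nu_\kappa|=\kappa,\qquad\int x\,d\nu_\kappa=\varphi(\kappa),\qquad\int x^{5/4}d|\nu_\kappa|\le C. \tag{S4}$$

*For each $L\ge9$, there is also a positive measure $\Gamma_\kappa$ on $(0,\infty)$ such that $\int x^p\,d\Gamma_\kappa\le CL^{2p-3}$ for $p\in\{0,1,5/4\}$, and*

$$\Big|\int\mathrm{poi}_k(x/L)\,d\nu_\kappa\Big|\le Ce^{-L/2}\int\mathrm{poi}_k(x/L)\,d\Gamma_\kappa\qquad\text{for all }k\ge2. \tag{S5}$$

*Proof.* We keep the notation of Lemma 1, including $x=t^2-s^2$. Consider the entire function
$$D(x)=\frac{F(t)-F(-t)}{2\mathrm it}.$$

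*Zeros of $D$.* For $\operatorname{Im}t\ge0$,

$$|F(-t)|\ge|t|^2e^{2\operatorname{Im}t},\qquad|F(t)|\le e^{-4\operatorname{Im}t}|F(-t)|. \tag{S6}$$

All zeros of $D$ therefore correspond to real $t$, where $D(x)=(\kappa^2+t^2)\sin\Theta(t)/t$. This expression is nonzero at $t=0$. The zeros are thus $x_l=t_l^2-s^2$, where $\Theta(t_l)=l\pi$ and $l\ge1$.

We have $t_l>(l-1)\pi/2$. Since $\Theta(s)=\pi/2$ and $2\le\Theta'\le2+2/\kappa$, we also have $t_1-s\ge\pi/(4+4/\kappa)$. It follows that $x_l\ge cl^2$. Moreover,

$$D(0)=\frac{\kappa^2+s^2}s,\qquad D'(x_l)=(-1)^l\frac{(\kappa^2+t_l^2)\Theta'(t_l)}{2t_l^2},\qquad|D'(x_l)|\ge1 .$$

Put $\omega_l=-D(0)/\{x_l^2D'(x_l)\}$. Its sign is $(-1)^{l+1}$, and $\sum_l|\omega_l|x_l^{5/4}\le C\sum_l l^{-3/2}\le C$.

*A residue identity.* Let $v\ge1$, and let $T\in\pi/4+(\pi/2)\mathbb N$ be large. Let $\mathcal C$ be the image under $t\mapsto t^2-s^2$ of the polygonal path
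$$T\to T+\mathrm iv\to-T+\mathrm iv\to-T .$$
This is a positively oriented simple closed curve. It encloses $0$ and the zeros $x_l$ with $t_l<T$. Along it,

$$|D(x)|\ge\tfrac14|t|e^{2\operatorname{Im}t}. \tag{S7}$$

On the horizontal side, (S7) follows from (S6). On the vertical sides, it follows from (S6) and $F(t)/F(-t)=-(1+O(1/T))e^{-4\operatorname{Im}t}$. We will also use

$$2(\operatorname{Im}\sqrt x)^2=|x|-\operatorname{Re}x\le2(\operatorname{Im}t)^2+2s^2. \tag{S8}$$

For entire $g$ with $g(0)=0$, the residue theorem gives

$$\frac{D(0)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{g(x)}{x^2D(x)}\,dx=g'(0)-\sum_{t_l<T}\omega_lg(x_l). \tag{S9}$$

*Proof of (S4).* Take $g(x)=x$, or $g=H_{\kappa'}$ for any $\kappa'\ge0$, and let $v=T\to\infty$. By Lemma 1, (S7) and (S8), the integrand is $O(|t|^{-2})\,|dt|$ on a path of length $O(T)$. The integral tends to zero, so

$$\sum_l\omega_lx_l=1,\qquad\sum_l\omega_lH_{\kappa'}(x_l)=1 .$$

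Let $\Omega=\sum_l|\omega_l|$ and $\bar x=\Omega^{-1}\sum_l|\omega_l|x_l$. Choosing $\kappa'=\kappa$ and using (S1) gives $1=\Omega\,\ell_\kappa(\bar x)$. Choosing $\kappa'=\bar x$ and using Lemma 1 gives $1\le\Omega\,\ell_{\bar x}(\bar x)=\Omega\,\varphi(\bar x)$.

Thus $\ell_\kappa(\bar x)\le\varphi(\bar x)$. Strict concavity forces $\bar x=\kappa$, and then $\Omega=1/\varphi(\kappa)$. The measure $\nu_\kappa$ with mass $\varphi(\kappa)\omega_l$ at $x_l$ satisfies (S4).

*Proof of (S5).* Take $g(x)=\mathrm{poi}_k(x/L)$ with $k\ge2$, so that $g(0)=g'(0)=0$. By (S8),
$$|g(x)|\le C\,\mathrm{poi}_k(|x|/L)\,e^{2(\operatorname{Im}t)^2/L}.$$
Fix $v=L/2$ in (S9) and let $T\to\infty$. The function $g$ stays bounded on the vertical sides, so their contribution vanishes. On the horizontal side we have $|x|\ge|t|^2/2$ and $|dx|=2|t|\,|dt|$. By (S7),

$$\Big|\sum_l\omega_lg(x_l)\Big|\le Ce^{L/2-L}\int_{\mathbb R}\mathrm{poi}_k\big(|t^2-s^2|/L\big)\frac{dy}{|t|^4},\qquad t=y+\mathrm iL/2 .$$

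Let $\Gamma_\kappa$ be the image of $|t|^{-4}dy$ under $y\mapsto|t^2-s^2|$. Then (S5) holds. For the stated values of $p$, its $p$th moment is at most $C\int|t|^{2p-4}dy\le CL^{2p-3}$. ∎

### 1.4 The lower bound

Choose one prediction $z_i$ in each nonempty bin. We construct a prior on distributions supported on these predictions. It has two independent parts.

**The regular part.** Choose $P$ with $\operatorname{Var}_P\psi_P\ge V-1/n$. Moving each prediction to the representative of its bin changes $\psi_P$ by $O(\delta)$. Once the within-bin label laws are fixed, the first two moments of $\psi_P$ are linear in the bin probabilities. By Carathéodory's theorem, they can be reproduced on at most three bins. We obtain $P_0$, supported on these bins, with $V_0:=\operatorname{Var}_{P_0}\psi_{P_0}=V+o(1)$.

Let $\tilde\psi=\psi_{P_0}-\theta(P_0)$, and define $dP_\xi=(1+\xi\tilde\psi)\,dP_0$ for $|\xi|\le n^{-1/4}$. With all quantities on the right computed under $P_0$,

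$$\theta(P_\xi)=\sum_ip_i\frac{\|\mu_i+\xi\,\mathbb E[U\tilde\psi\mid B_i]\|^2}{1+\xi\,\mathbb E[\tilde\psi\mid B_i]} .$$

Its derivative in $\xi$ is $\mathbb E[\psi_{P_0}\tilde\psi]+O(|\xi|)=V_0+O(|\xi|)$. Give $\xi$ the prior density proportional to $\cos^2(\pi n^{1/4}\xi/2)$ on this interval. The Fisher information of this prior is $I_0=O(\sqrt n)$.

**The sparse part.** Let $I\subseteq\{1,\dots,M\}$ index the bins not used by $P_0$. For $i\in I$, let $\kappa_i'$ be the point of $[\eta,1/\eta]$ nearest to $\kappa_i$, and put
$$w_i=(1-\eta)\min\{1,\kappa_i/\eta\},\qquad W=\sum_{i\in I}w_i .$$
Concavity and the bound $\varphi(x)\le\min\{x,\pi/4\}$ give

$$w_i\kappa_i'\le(1-\eta)\kappa_i,\qquad c_\eta\varphi(\kappa_i)\le w_i\varphi(\kappa_i')\le\varphi(\kappa_i), \tag{S10}$$

where
$$c_\eta=(1-\eta)\min\{\varphi(\eta)/\eta,\ 4\varphi(1/\eta)/\pi\}\longrightarrow1\quad\text{as }\eta\to0.$$
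By (2), $nLA\to\infty$, so omitting three bins from (1) has negligible effect. Hence
$$W\asymp nLA\to\infty,\qquad W\le\min\{M,nL/\eta\}\le Le^L/\eta .$$

Let $\mathcal Y_i=Q_i$ if $|Q_i|\ge2$. Otherwise let $\mathcal Y_i$ consist of $Q_i$ and one other class. A *mixed* bin has the uniform label law on $\mathcal Y_i$. A *pure* bin has a deterministic label, which the prior draws uniformly from $\mathcal Y_i$. The uniform law gives $[Y]_{Q_i}$ total variance $2r_i$. The prior mean of $\|\mu_i\|^2$ in a pure bin therefore exceeds its value in a mixed bin by exactly $2r_i$.

Draw a uniform sign $\sigma$, independently of $\xi$. Given $\sigma$, draw a number $\zeta_i\ge0$ and a type independently for each $i\in I$. Writing $\nu=\nu_{\kappa_i'}$ and $\Gamma=\Gamma_{\kappa_i'}$, their joint law is

$$w_i\{(\sigma\nu)^++\Gamma/2\}\ \text{ for the pure type},\qquad w_i\{(\sigma\nu)^-+\Gamma/2\}\ \text{ for the mixed type}.$$

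The remaining probability goes to $\zeta_i=0$. It is nonnegative for large $n$, because $w_i\le1-\eta$ and $\Gamma$ has mass $O(L^{-3})$.

Put
$$\lambda_i=\zeta_i/L,\qquad S=\sum_{i\in I}\lambda_i,\qquad G=\sum_{i\in I}\lambda_i\|\mu_i\|^2.$$
The mean $\bar S=\mathbb E_\sigma S$ does not depend on $\sigma$. Lemma 3 and (S10) give, for large $n$,
$$\bar S\le(1-\eta)n+O(W/L^2)\le n,\qquad \bar S=O(W/L)=O(nA).$$
They also give $\mathbb E_\sigma G=\bar G+\sigma\Delta$, where $\bar G$ does not depend on $\sigma$ and

$$\Delta=\frac1L\sum_{i\in I}w_ir_i\varphi(\kappa_i')\ge(c_\eta-o(1))\,nA. \tag{S11}$$

**The experiment.** Set $n_1=(1+\eta)n$ and $n_0=n_1-\bar S\ge\eta n$. We observe a Poisson process whose intensity is $n_0P_\xi$ on the regular bins. In each bin $i\in I$, the intensity has mass $\lambda_i$ at $z_i$, with the label law chosen above. Let $P$ be the normalized intensity. Then $P\in\mathcal P_0$ and

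$$\theta(P)=\frac{n_0\theta(P_\xi)+G}{n_0+S}. \tag{S12}$$

**The sign cannot be detected.** Fix $i\in I$. Let $f_k$ and $f_k'$ be the probability mass functions of a sequence of $k$ labels from a pure and a mixed bin, respectively. They agree for $k\le1$. Write
$$u_k=\int\mathrm{poi}_k(x/L)\,d\nu,\qquad \gamma_k=\int\mathrm{poi}_k(x/L)\,d\Gamma.$$
The data in the bin consist of a count $k$ and a label sequence. Their mass functions under the two signs differ by $w_iu_k(f_k-f_k')$, and both are at least $w_i\gamma_k(f_k+f_k')/2$. By (S5), their $\chi^2$-divergence is at most

$$4w_i\sum_{k\ge2}\frac{u_k^2}{\gamma_k}\le Cw_ie^{-L}\sum_k\gamma_k\le Cw_ie^{-L}L^{-3}.$$

The sum over $i\in I$ is $O(L^{-2})$. Since $1+\chi^2$ is multiplicative over independent bins, the total variation distance between the two laws of the sparse data tends to zero.

**The target concentrates.** The von Bahr–Esseen inequality [15] states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered variables and $1\le p\le2$. Here $\mathbb E_\sigma\zeta_i^{5/4}\le Cw_i$ and $\|\mu_i\|^2\le2$. Under either sign, the event

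$$|S-\bar S|\le W^{9/10}/L,\qquad|G-\bar G-\sigma\Delta|\le W^{9/10}/L$$

therefore has probability $1-O(W^{-1/8})$.

Condition each of the two sparse priors on its event, keeping the numbers $\bar S$, $\bar G$ and $\Delta$ unchanged. The total variation distance remains $o(1)$, and the regular part is unaffected. Define
$$\vartheta=\frac{n_0\theta(P_\xi)+\bar G+\sigma\Delta}{n_1}.$$
By (S12),
$$n_1\{\theta(P)-\vartheta\}=(G-\bar G-\sigma\Delta)-\theta(P)(S-\bar S).$$
On the support of the conditioned prior, we thus have $|\theta(P)-\vartheta|\le3W^{9/10}/(nL)=o(A)$. For large $n$ we also have $n_0+S\ge(1+\eta/2)n$.

**The Bayes risk.** The variables $\xi$ and $\sigma$ are independent under the posterior. The Bayes risk for estimating $\vartheta$ is therefore

$$\frac{n_0^2}{n_1^2}\,\mathbb E\operatorname{Var}\{\theta(P_\xi)\mid\text{data}\}+\frac{\Delta^2}{n_1^2}\,\mathbb E\operatorname{Var}(\sigma\mid\text{data}). \tag{S13}$$

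The quantity $\mathbb E|\mathbb E[\sigma\mid\text{data}]|$ equals the total variation distance above. Hence $\mathbb E\operatorname{Var}(\sigma\mid\text{data})\to1$.

For the first term we use the van Trees inequality [16]. In a regular model with Fisher information $\mathcal I(\xi)$, and for a smooth prior that vanishes at its endpoints and has information $I_0$, it bounds the Bayes risk for a smooth target $f(\xi)$ below by
$$\frac{\{\mathbb Ef'(\xi)\}^2}{\mathbb E\mathcal I(\xi)+I_0}.$$
Our regular part consists of finitely many Poisson counts, with
$$\mathcal I(\xi)=n_0\,\mathbb E_{P_0}\frac{\tilde\psi^2}{1+\xi\tilde\psi}=(1+o(1))\,n_0V_0 .$$
Since $V\ge3/64$ and $n_0\ge\eta n$, we get $\mathbb E\operatorname{Var}\{\theta(P_\xi)\mid\text{data}\}\ge(1-o(1))V/n_0$.

Now $n_0\ge n-O(nA)$ and $A/n=o(R_n^2)$. Together with (S11), these bounds show that (S13) is at least

$$\Big\{\frac{c_\eta^2}{(1+\eta)^2}-o(1)\Big\}R_n^2 .$$

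**Return to a fixed sample size.** Let $\tilde\theta$ be any estimator based on $n$ observations. We may clip it to $[0,2]$. Order the Poisson observations at random and apply $\tilde\theta$ to the first $n$, returning zero if there are fewer than $n$. Given their number, the observations are independent draws from $P$. The probability of having fewer than $n$ is at most $e^{-cn}$.

The resulting Bayes risk for $\theta(P)$ is thus at most $\sup_{\mathcal P_0}\mathbb E(\tilde\theta-\theta)^2+4e^{-cn}$. Since $|\theta(P)-\vartheta|=o(R_n)$, Minkowski's inequality gives

$$\sup_{P\in\mathcal P_0}\mathbb E_P\{\tilde\theta-\theta(P)\}^2\ge\Big\{\frac{c_\eta^2}{(1+\eta)^2}-o(1)\Big\}R_n^2,$$

uniformly in $\tilde\theta$. Letting $n\to\infty$ and then $\eta\to0$ proves part (ii). ∎

## 2 The grid partition and the remaining claims

**Grid partition.** Split $[0,1]$ into $m$ equal intervals. Put two predictions in the same bin if they select the same classes and each selected coordinate falls in the same interval. This partition is admissible, with
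$$\delta\le\sqrt{J_a}/m,\qquad M\le\sum_{j=1}^{J_a}\binom Kjm^j.$$

In the setting of Section 5, we have $0<1-Ja<a$. Every vector of $J$ coordinates that are at least $a$ and sum to at most one is then a possible selected vector. So the number of bins selecting $J$ classes is of order $\binom KJm^J$. The other bins number $O(\binom KJm^{J-1})$.

**Proof of Corollary 1.** By (2), $R_n\to0$ exactly when $M/(nL)\to0$. This is equivalent to $M=o(n\log n)$, so the first claim follows from Theorem 1.

For the second claim, let $g(Z^a)=\mathbb E[U\mid Z^a]$, and let $\mathbb E_\Pi$ denote conditional expectation given the bin. Bins are determined by $Z^a$, so

$$\theta-\theta_\Pi=\|g-\mathbb E_\Pi g\|_{L^2}^2. \tag{S14}$$

We use the standard density argument. Given $\epsilon>0$, choose a uniformly continuous $g_0$ with $\|g-g_0\|_{L^2}\le\epsilon$. Then
$$\|g-\mathbb E_\Pi g\|_{L^2}\le2\epsilon+\|g_0-\mathbb E_\Pi g_0\|_{L^2},$$
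and the last term vanishes as $\delta\to0$. Hence $\theta_\Pi\to\theta$, and Theorem 1(i) applies. ∎

**Proof of Corollary 2.** Let $J=\lfloor1/a\rfloor$. If $K^J=o(n\log n)$, use the grid with $m\to\infty$ slowly enough that $(Km)^J=o(n\log n)$. By (S14), $\theta-\theta_\Pi\le\Lambda^2\delta^{2\gamma}\to0$ uniformly over the class. Theorem 1(i) then gives uniform consistency.

Conversely, let $\mathcal Z$ consist of the uniform probability vectors on the $J$-element sets of classes. Each such vector selects exactly its support, since $1/J\ge a$. Every distribution with predictions in $\mathcal Z$ belongs to the class, because $g$ can be taken constant for each selected set. The partition into singletons has $M=\binom KJ$ and $\delta=0$. By Corollary 1, uniform consistency requires $\binom KJ=o(n\log n)$. ∎

**The variance for $a>1/2$.** At most one class is selected. Replacing predictions by bin representatives changes $\operatorname{Var}\psi_P$ by $O(\delta)$, so consider one prediction per bin. If the selected class has conditional probability $p$ and the scalar mean residual is $\mu$, then

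$$\mathbb E[(\psi_P-9/16)^2\mid\text{bin}]=4\mu^2p(1-p)+(\mu^2-9/16)^2 .$$

This is convex in $\mu^2\in[0,q^2]$, where $q=\max\{p,1-p\}$. At $\mu=0$, and also on $B_0$, it equals $81/256<27/64$. At $\mu^2=q^2$, its derivative in $q$ is $-12q(q-1/4)(q-3/4)$. Its maximum over $q\in[1/2,1]$ is therefore $27/64$, at $q=3/4$.

Hence $V\le27/64+O(\delta)$. The distribution with $Z=e_1$ and $P(Y=e_1)=1/4$ has $\operatorname{Var}\psi_P=27/64$, so $V\to27/64$.

**The bias of the statistic in [1].** In each bin, choose one prediction and a deterministic label with $\|\mu_i\|^2\ge1/4$. The statistic $T_{m,n}$ of [1] then has bias $n^{-1}\sum_i\|\mu_i\|^2\,\mathbb Ef(N_i)$, where $f(0)=0$, $f(1)=-1$, and $f(N)=N/(N-1)\le2$ for $N\ge2$.

Give $M'=\min\{M,n\}-1$ bins probability $1/(10n)$ each, and put the remaining mass in one other bin. Each light bin has $\mathbb P(N_i=1)\ge0.09$ and $\mathbb P(N_i\ge2)\le0.005$. The bias is thus at most $(4-0.02M')/n$. As $M,n\to\infty$, its magnitude is at least of order $\min\{1,M/n\}$.
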